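# The Price of Few Coins: A Randomness–Approximation Tradeoff for Adaptive Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-monotone adaptive submodular maximization subject to a $k$-system constraint. The published policies for this problem are greedy, and they toss up to one coin for each of the $n$ elements. We ask what can be achieved with only $b$ random bits. For arbitrary priors, we give a policy with approximation ratio $O(k\log^2 n)$ that uses $\lceil\log_2\log_2 n\rceil+1$ bits. For every fixed $b$, we give a $b$-bit policy with ratio $k\,n^{O(2^{-b/2})}$. We then prove that every greedy-type policy with $b$ bits has ratio $\Omega(8^{-b}n^{4^{-b}/10})$, even without a constraint. So, for fixed $k$, the optimal ratio of greedy-type policies is $n^{2^{-\Theta(b)}}$, and $\Theta(\log\log n)$ bits are necessary and sufficient for a polylogarithmic ratio. Finally, when the states are i.i.d. and only selected states affect the utility, a policy outside this class achieves ratio $2k+18$ with two bits.

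## 1 Introduction

Adaptive submodular optimization models sequential decisions under uncertainty, with applications such as viral marketing and sensor placement (Golovin & Krause, 2011a). A policy $\pi$ selects elements from a ground set $\mathcal N$ of size $n$. Each selection is irrevocable and reveals the random state of the selected element. The problem is

$$\max\{f_{\rm avg}(\pi):\ \mathcal N(\pi,\phi)\in\mathcal I\text{ for every realization }\phi\},\tag{1}$$

where $f_{\rm avg}(\pi)$ is the expected utility, $\mathcal N(\pi,\phi)$ is the selected set, and $(\mathcal N,\mathcal I)$ is a $k$-system.

For adaptive monotone utilities, the deterministic greedy policy has ratio $k+1$ (Golovin & Krause, 2011b). Han et al. (2021) gave the first guarantee without monotonicity. Their policy AdaptRandomGreedy tosses a coin for every greedy choice and has ratio $(1+\sqrt{k+1})^2$.

Han et al. also observed that their *non-adaptive* algorithm needs no coins: it can grow several disjoint greedy solutions and return the best one. A policy cannot do this, because only one run is ever executed. It can draw one of $m$ deterministic runs using $\log_2 m$ bits. However, each run depends on states that the others never observe, so the runs cannot simply watch each other to stay disjoint. How many greedy runs are needed when they cannot communicate? Equivalently, how does the ratio depend on the number of random bits?

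Our contributions are as follows.

- We present HalfCubeGreedy, which uses $\lceil\log_2\log_2n\rceil+1$ random bits and has ratio $O(k\log^2n)$. It works under the assumptions of Han et al. (2021), including correlated states (Theorem 1).

- We present SweepGreedy, which for every odd $b$ uses $b$ bits and $O(n)$ queries, and has ratio $O(k\,2^b\,n^{2^{(3-b)/2}}\log n)$. So $O(\log(1/\epsilon))$ bits give ratio $O(kn^\epsilon)$ for each fixed $\epsilon>0$ (Theorem 2).

- We prove a lower bound of the same shape for *greedy-type* policies, which decide from the positive marginal gains that they see along their run. This class contains the two policies above, and AdaptRandomGreedy driven by any pseudorandom generator. With any constant number of bits the ratio is polynomial in $n$, and a polylogarithmic ratio requires $(\frac12-o(1))\log_2\log_2n$ bits (Theorem 3).

- For i.i.d. states, with a utility that depends only on the selected states, the runs can simulate one another. This gives ratio $2k+18$ with two bits, and ratio $k+O(\sqrt k)$ with $\frac12\log_2k+O(1)$ bits (Theorem 4).

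All proofs are in the appendices.

## 2 Related Work

**Adaptive Algorithms:** Randomized policies for non-monotone utilities were given by Gotovos et al. (2015) for a cardinality constraint, by Amanatidis et al. (2020) for a knapsack constraint, and by Han et al. (2021) for $k$-systems. Tang (2021) obtained ratio $2k+4$ without pointwise submodularity. These works do not try to save random bits. Table 1 compares the results for $k$-systems.

**Table 1.** Non-monotone adaptive submodular maximization over a $k$-system.

| Policy | Source | Ratio | Randomness |
|---|---|---|---|
| AdaptRandomGreedy | Han et al. (2021) | $(1+\sqrt{k+1})^2$ | up to $n$ coins |
| Sampling-based greedy | Tang (2021) | $2k+4$ | $n$ coins |
| HalfCubeGreedy | this work | $O(k\log^2n)$ | $\lceil\log_2\log_2n\rceil+1$ bits |
| SweepGreedy | this work | $k\,n^{O(2^{-b/2})}$ | $b$ bits, $b$ fixed |
| Any greedy-type policy | this work | at least $n^{\Omega(4^{-b})}$ | $b$ bits, $b$ fixed |
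| SharedStateGreedy (setting of Section 6) | this work | $2k+18$ | 2 bits |

**Non-Adaptive Algorithms:** Growing disjoint greedy solutions is a standard substitute for randomness (Kuhnle, 2019; Han et al., 2020; Feldman et al., 2020), and Section 6 builds on it. Buchbinder & Feldman (2018) derandomize by maintaining a distribution of small support. Both methods evaluate several solutions before committing to one. Huang & Borodin (2013) proved constant-factor lower bounds for deterministic myopic algorithms. Our lower bound is in a similar spirit, but it must defeat many runs with one function.

**Universal Families and Batching:** Razborov (1992) showed that submodular complexity measures on Boolean functions of $d$ variables are $O(d)$. The case $B=\mathcal N$ of our Lemma 1 is a form of this bound, and we claim no novelty for it. Chekuri et al. (2026) study fixed families of sets that contain a good solution for every non-negative submodular function, and Adamczyk et al. (2026) obtain a $(1/4-\epsilon)$-approximation in this way. These results concern unconstrained maximization without states. To handle constraints and correlated states, we analyze an auxiliary policy that works in batches, as in Agarwal et al. (2019) and Esfandiari et al. (2021). It samples from the posterior of the optimal solution, an idea borrowed from Thompson sampling (Russo & Van Roy, 2016).

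## 3 Preliminaries and Notations

A non-empty down-closed family $\mathcal I\subseteq2^{\mathcal N}$ is a *$k$-system* if, for every $Y\subseteq\mathcal N$, the sizes of any two maximal independent subsets of $Y$ differ by a factor of at most $k$. We write $r$ for its rank. We assume that $n\ge2$ and that all singletons are independent. For a set function $g$, let $g(X\mid Y)=g(X\cup Y)-g(Y)$. For a vector $a$, let $a(X)=\sum_{u\in X}a(u)$. We abbreviate $S\cup\{u\}$ to $S+u$.

### 3.1 Adaptive Setting

The realization $\Phi:\mathcal N\to Z$ is drawn from an arbitrary prior, with $Z$ finite. Its restriction to $S$ is $\Phi_S$. The utility is $f:2^{\mathcal N}\times Z^{\mathcal N}\to\mathbb R_{\ge0}$, and $f_{\rm avg}(\pi)=\mathbb E f(\mathcal N(\pi,\Phi),\Phi)$. For a partial realization $\psi$ with domain $S$, the *gain* of $u\notin S$ is

$$\Delta(u\mid\psi)=\mathbb E[f(S+u,\Phi)-f(S,\Phi)\mid\Phi_S=\psi].$$

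Let $\Delta^+=\max\{\Delta,0\}$. As in Han et al. (2021), we make two assumptions on $f$:

- It is *adaptive submodular*: $\Delta(u\mid\psi)$ does not increase when $\psi$ is extended.
- It is *pointwise submodular*: $f(\cdot,\phi)$ is submodular for every $\phi$ of positive probability.

We count queries to $\Delta$ and to $\mathcal I$. Let $\mathrm{OPT}$ be the value of Problem (1), and put

$$f_0=\mathbb Ef(\emptyset,\Phi),\qquad\tau_0=\max_u\Delta^+(u\mid\emptyset).$$

We use three standard facts.

**Fact 1.** Given everything that a policy has done and seen, $\Phi$ follows the prior conditioned on the observed states. Hence $f_{\rm avg}(\pi)$ equals $f_0$ plus the expected sum of the gains of the selected elements, each evaluated when it is selected.

**Fact 2.** If $S,I\in\mathcal I$, then at most $k|S|$ elements $u\in I\setminus S$ satisfy $S+u\notin\mathcal I$. Indeed, these elements form an independent set, and $S$ is maximal in their union with $S$.

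**Fact 3** (Buchbinder et al., 2014). If $g$ is non-negative and submodular, and a random set $X$ contains each element with probability at most $\rho$, then $\mathbb Eg(X)\ge(1-\rho)g(\emptyset)$.

### 3.2 Policies with Few Random Bits

A *$b$-bit policy* draws one of $m=2^b$ deterministic policies, called its *runs*, uniformly at random. Its ratio is the worst-case value of $\mathrm{OPT}/f_{\rm avg}(\pi)$.

**Definition 1.** A run is *greedy-type* if it works as follows. In each step it is shown the vector $(\Delta^+(u\mid\psi))_u$ for its current partial realization $\psi$. It then either stops or selects a feasible element of positive gain. The decision may be any function of the constraint and of the vectors and states seen so far. A policy is greedy-type if all its runs are.

## 4 Policies for Arbitrary Priors

Our first policy fixes one random bit of the elements' names and then runs the ordinary greedy rule.

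> **Algorithm 1: HalfCubeGreedy**
>
> **Initialize:** let $d$ be the least power of two with $d\ge\log_2n$. Name the elements by distinct strings in $\{0,1\}^d$. Set $S\gets\emptyset$.
>
> 1. Draw $t\in[d]$ and $c\in\{0,1\}$ uniformly. Let $R=\{u:u_t=c\}$.
> 2. While some $u\in R\setminus S$ has $S+u\in\mathcal I$ and $\Delta(u\mid\Phi_S)>0$, add such an element of largest gain to $S$ and observe its state.

The analysis of AdaptRandomGreedy needs each element's coin to be independent of the earlier choices. Here a few choices may already determine every coin. We therefore use a different upper bound on $\mathrm{OPT}$.

**Definition 2.** A *separating family* consists of partitions $\mathcal N=R_{t,0}\cup R_{t,1}$, for $t\in[p]$, such that any two elements are on different sides of some partition. Let $\pi$ be a deterministic policy, feasible or not, that selects a set $S\subseteq R$. Define

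$$\beta(\pi,R)=f_{\rm avg}(\pi)+\mathbb E\Big[\max_{I\in\mathcal I}\sum_{u\in(I\cap R)\setminus S}\Delta^+(u\mid\Phi_S)\Big].$$

Fix a separating family and a deterministic policy $\pi_{t,c}$ inside each side $R_{t,c}$. Let $\beta=\sum_{t,c}\beta(\pi_{t,c},R_{t,c})$. We start with an inequality that involves no states.

**Lemma 1.** Let $g$ be non-negative and submodular, let $B\subseteq\mathcal N$, and suppose that $B\cap R_{t,c}\subseteq A_{t,c}\subseteq R_{t,c}$ for all $t,c$. Then every $X\subseteq B$ satisfies

$$g(X)-g(\emptyset)\le2\sum_{t=1}^p\big[g(A_{t,0})+g(A_{t,1})-g(\emptyset)\big].$$

Let $O$ be the random set selected by an optimal deterministic policy. It is tempting to take $B=O$. However, $O\cap R_{t,c}$ depends on states observed outside $R_{t,c}$, so adaptive submodularity does not control its value.

We instead use an auxiliary policy with $T=\lceil\log_2n\rceil$ rounds. It appears only in the analysis and need not be feasible. Let $V_0=\emptyset$, and let $\mu_j(u)$ be the probability that $u\in O$, conditioned on the first $j$ rounds. In round $j$, the policy puts each $u\notin V_{j-1}$ into a batch $B_j$ independently with probability $\mu_{j-1}(u)/(2T)$. It selects $B_j$ in a fixed order and sets $V_j=V_{j-1}\cup B_j$. Define

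$$M_j=\max_{X\subseteq B_j}f(V_{j-1}\cup X,\Phi)-f(V_{j-1},\Phi).$$

A batch is chosen before its states are seen, so a policy can select any side of it. This gives the next lemma.

**Lemma 2.** For every $j\in[T]$, we have $\mathbb EM_j\le2\beta$.

A posterior probability that starts above $1/n$ can grow by a total factor of at most $n$. For this reason, $T$ rounds leave little of $O$ unaccounted for.

**Lemma 3.** We have $\mathbb E\sum_{u\in O\setminus V_T}\Delta^+(u\mid\Phi_{V_T})\le\tau_0+4\sum_{j=1}^T\mathbb EM_j$.

Together with Fact 3, these lemmas bound the optimum.

**Lemma 4.** We have $\mathrm{OPT}\le20T\beta+2(f_0+\tau_0)$.

A greedy run on $R$ satisfies $\beta(\pi,R)\le(k+1)f_{\rm avg}(\pi)$, and so we obtain the following.

**Theorem 1.** HalfCubeGreedy is greedy-type, uses $\lceil\log_2\log_2n\rceil+1$ random bits and $O(nr)$ queries, and has ratio at most $40(k+1)d^2+4=O(k\log^2n)$.

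### 4.1 Using Fewer Bits

A separating family needs at least $\log_2n$ partitions, so with fewer bits one run must serve many of them. A run that scans the elements in a fixed order can serve every prefix of that order.

> **Algorithm 2: SweepGreedy$(d)$**, for $d$ a power of two
>
> **Initialize:** let $q=\lceil n^{1/d}\rceil$. Name the elements by distinct strings in $[q]^d$. Set $S\gets\emptyset$. Stop if $\tau_0=0$.
>
> 1. Draw $t\in[d]$, $j\in[d]$ and a direction (increasing or decreasing) uniformly. Let $\tau_j=\tau_0q^{-j}$.
> 2. Scan the elements by their digit $u_t$ in that direction, breaking ties in a fixed way.
> 3. Add the scanned element $u$ to $S$, and observe its state, if $S+u\in\mathcal I$ and $\Delta(u\mid\Phi_S)\ge\tau_j$.

**Theorem 2.** SweepGreedy$(d)$ is greedy-type, uses $2\log_2d+1$ random bits and $O(n)$ queries, and has ratio at most $40(k+2)\,d^2\lceil n^{1/d}\rceil^2\lceil\log_2n\rceil$.

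## 5 A Lower Bound for Greedy-Type Policies

Fix $m$ greedy-type runs. We construct one instance, with a single state and no constraint, on which all of them fail. Put

$$K=\lfloor n^{1/(10m^2)}\rfloor.$$

We assume $K\ge100m^3$, since otherwise Theorem 3 is trivial. We extend each run so that it is defined on every sequence of vectors and never stops while it sees a positive gain. This cannot lower its utility.

### 5.1 Steering the Runs

Given a small set $P$, the adversary makes every run select, with few exceptions, exactly the elements of $P$. It builds a rooted tree. Each node $\nu$ has a group $G_\nu$ of runs, a selected set $S_\nu$ and a dead set $D_\nu$. The vector shown at $\nu$ is $0$ on $D_\nu$ and $1$ on all other unselected elements. The root is processed with $G=[m]$ and $S=D=\emptyset$.

> **Algorithm 3: Processing a node $\nu$ with initial dead set $D$**
>
> 1. If $S_\nu\cup D=\mathcal N$, set $D_\nu=D$, make $\nu$ a leaf and return.
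> 2. Let $W$ be the set of elements that the runs in $G_\nu$ would select next if they were shown the vector with dead set $D$.
> 3. If $W=\{u\}$ with $u\notin P$, add $u$ to $D$ and go to Line 1. The runs do not see this trial.
> 4. Otherwise set $D_\nu=D$. For each $u\in W$, create and process a child. Its group consists of the runs that chose $u$, its selected set is $S_\nu+u$, and its initial dead set is $D\cup(W\setminus\{u\})$.

When $|W|\ge2$ in Line 4, we call the elements of $W$ *keys*. The tree has at most $m$ leaves, so its branching nodes have at most $2m$ children in total. The set $H$ of keys therefore has size at most $2m$. Put

$$P'=P\setminus H,\qquad O=\mathcal N\setminus(P\cup H).$$

Let $<_i$ be the order in which elements become selected or dead on the path of run $i$. The elements of a set $W$ in Line 4 are listed in a fixed order. The following properties are immediate from the construction.

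- **(P1)** The set $S_\nu\cup D_\nu$ is a prefix of $<_i$, ordered in the same way for all $i\in G_\nu$.
- **(P2)** $S_\nu\subseteq P\cup H$ and $D_\nu\subseteq O\cup H$.
- **(P3)** The $(j+1)$-st element of $<_i$ is determined by which of the first $j$ elements belong to $P$.
- **(P4)** If neither of $\lambda,\nu$ is an ancestor of the other, then $S_\lambda\cap D_\nu$ contains a key.

Cut every order, at fixed positions, into $L=K^{m+1}$ intervals of size at most $2n/L$. A *cell* is an intersection of one interval from each order. The cells depend on $P$, but a martingale argument shows that a random $P$ still meets the cells of most elements.

**Lemma 5.** There is a set $P$ with $|P|\le3n/K$ for which at most $n/K$ elements lie in cells disjoint from $P'$.

Fix such a set $P$. We next find a graph in which a typical vertex has about half of its weight on each side, in all $m$ orders at once. For edge weights $w$, let $\deg(u)$ be the weighted degree of $u$, and let $e_i(u)=\sum_{v<_iu}w(u,v)$.

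**Lemma 6.** There are non-negative weights on the edges between $O$ and $P'$ such that $\deg(o)=1$ for every $o\in O$ and

$$\sum_{i=1}^m\sum_{u\in\mathcal N}|2e_i(u)-\deg(u)|\le E:=8m^2n/K.$$

### 5.2 The Hard Function

We use the following notation.

- $w(Y)$ is the total weight of the edges inside $Y$.
- $e_\nu(u)=\max_{i\in G_\nu}e_i(u)$.
- For a non-root node $\nu$ with parent $\nu^-$, let $\varepsilon_\nu=e_{\nu^-}-e_\nu\ge0$ and $J_\nu=D_\nu\setminus D_{\nu^-}$. At the root, $\varepsilon_\nu=0$ and $J_\nu=D_\nu$.
- $x_\nu(X)=\mathbf 1[S_\nu\subseteq X]$.
- $h_\nu(X)=x_\nu(X)+\sum_\lambda x_\lambda(X)$, where $\lambda$ ranges over the siblings of the nodes on the path from the root to $\nu$, including the siblings of $\nu$.

For $Y\subseteq O\cup P'$, define

$$F_1(X,Y)=e_{\rm root}(Y)-w(Y)-\sum_\nu x_\nu(X)\,\varepsilon_\nu(Y),$$

$$F_2(X,Y)=\sum_\nu\min\{|Y\cap J_\nu|,\ 1-h_\nu(X)\}.$$

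Finally, with $C=21m^3n/K$, let

$$\Theta(X)=\min_{Y\subseteq O\cup(X\cap P')}\Big[\,|(X\cap O)\setminus Y|+F_1(X,Y)+F_2(X,Y)\Big],$$

$$f(X)=C+|X\setminus O|+\Theta(X)-\sum_\nu x_\nu(X)\,|X\cap J_\nu\cap H|.\tag{2}$$

An element of $O$ is worth $1$ unless it can be moved into $Y$ cheaply. The term $F_1$ vanishes when $Y$ is the prefix that a run has processed, so dead elements move for free. The term $F_2$ charges for moving any live element, which hides the graph from the runs. The last term of (2) removes the gain of dead keys.

**Lemma 7.** The function $f$ is non-negative and submodular.

**Lemma 8.** At every node $\eta$, we have $f(S_\eta)=C+|S_\eta|$, and the positive parts of the gains at $S_\eta$ form the vector shown at $\eta$. Moreover, $f(O)\ge n/4$.

So every run follows its path in the tree, and we obtain the lower bound.

**Theorem 3.** For any $m$ greedy-type runs on $n$ elements, there is an unconstrained single-state instance on which every run has ratio at least

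$$\frac{\lfloor n^{1/(10m^2)}\rfloor}{100m^3}.$$

**Discussion of Theorem 3:** Take $m=2^b$. For fixed $b$ and $k$, Theorems 2 and 3 place the optimal exponent of $n$ for greedy-type policies between $4^{-b}/10$ and $2^{2-b/2}$. A polylogarithmic ratio forces $m^2=\Omega(\log n/\log\log n)$, that is,

$$b\ge\tfrac12\log_2\log_2n-\tfrac12\log_2\log_2\log_2n-O(1).$$

So the number of bits in Theorem 1 is optimal in this class up to a factor of $2+o(1)$. By contrast, on single-state instances two greedy runs that see each other already achieve a constant ratio (Han et al., 2020).

## 6 Identically Distributed States

In this section the states are i.i.d., and $f(S,\phi)=g(\phi_S)$ depends only on the states of the selected elements. A run could simulate the other runs by sampling their states, but this costs random bits. Our policy gives them copies of its own observations instead.

> **Algorithm 4: SharedStateGreedy$(\ell)$**, for $\ell\ge4$ a power of two
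>
> **Initialize:** draw $i\in[\ell]$ uniformly. Set $\psi_j\gets\emptyset$ for all $j\in[\ell]$, and write $S_j$ for the domain of $\psi_j$.
>
> 1. For $j=1,\dots,\ell$ in turn, run $j$ looks at the unclaimed elements $u$ with $S_j+u\in\mathcal I$ and $\Delta(u\mid\psi_j)>0$. If there are any, it claims one of largest gain, called $u_j$.
> 2. If run $i$ claimed nothing, stop. Otherwise select $u_i$ and observe its state $z$.
> 3. Add $(u_j,z)$ to $\psi_j$ for every run $j$ that claimed an element in this round. Go to Line 1.

The simulated runs are perfectly correlated, but each one has the correct law, and their sets are disjoint. The analysis needs nothing more.

**Theorem 4.** In this setting, SharedStateGreedy$(\ell)$ uses $\log_2\ell$ random bits and $O(\ell nr)$ queries, and has ratio at most $\frac{\ell}{\ell-2}(k+3\ell-3)$. This is $2k+18$ for $\ell=4$, and $k+O(\sqrt k)$ for $\ell=\Theta(\sqrt k)$.

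**Remark:** This policy queries partial realizations that it has not observed, so it is not greedy-type. Single-state instances belong to the present setting, so Theorem 3 shows that no greedy-type policy can match it.

## 7 Conclusion

For greedy-type policies, the best ratio with $b$ random bits is $n^{2^{-\Theta(b)}}$, and it becomes polylogarithmic at $\Theta(\log\log n)$ bits. We have not determined the leading constant of this threshold, or whether $O(\log\log n)$ bits give ratio $O(k)$ for arbitrary priors. Our lower bound also does not cover policies outside Definition 1.

## A Missing Proofs from Section 4

### A.1 Proof of Lemma 1

First let $B=\mathcal N$, so that $A_{t,c}=R_{t,c}$. For a string $v\in\{0,1\}^t$ with $0\le t\le p$, let $N_v=\bigcap_{s\le t}R_{s,v_s}$. Let $L_v$ be the union of the sets $N_{v'}$ over the lexicographically smaller strings $v'$ of length $t$. Define

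$$\Gamma_t(X)=\sum_{v\in\{0,1\}^t}g(X\cap N_v\mid L_v).$$

Then $\Gamma_0(X)=g(X)-g(\emptyset)$, and $\Gamma_t(\mathcal N)=g(\mathcal N)-g(\emptyset)$ for all $t$. Since the family is separating, $|N_v|\le1$ for strings of length $p$, so $\Gamma_p$ is additive in $X$.

Fix $v$ of length $t-1$, and write $L=L_v$, $A=N_{v0}$ and $A'=N_{v1}$. By submodularity, the contribution of $v$ to $\Gamma_{t-1}(X)-\Gamma_t(X)$ is

$$\begin{aligned}
&g(X\cap N_v\mid L)-g(X\cap A\mid L)-g(X\cap A'\mid L\cup A)\\
&\qquad\le g(X\cap A'\mid L)-g(X\cap A'\mid L\cup A)\\
&\qquad=g(A\mid L)-g(A\mid L\cup(X\cap A'))\\
&\qquad\le g(A\mid L)+g(A'\mid L)-g(N_v\mid L).
\end{aligned}$$

For each $c$, we also have

$$\sum_vg(N_{vc}\mid L_v)\le\sum_vg(N_{vc}\mid L_v\cap R_{t,c})=g(R_{t,c})-g(\emptyset).$$

Summing over $v$ therefore gives

$$\Gamma_{t-1}(X)-\Gamma_t(X)\le\kappa_t:=g(R_{t,0})+g(R_{t,1})-g(\emptyset)-g(\mathcal N).$$

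Hence $g(X)-g(\emptyset)\le\Gamma_p(X)+\sum_t\kappa_t$. Add the same inequality for $\mathcal N\setminus X$, and use the additivity of $\Gamma_p$ and $g(\mathcal N\setminus X)\ge0$. This yields

$$g(X)-g(\emptyset)\le g(\mathcal N)+2\sum_t\kappa_t\le2\sum_t\big(\kappa_t+g(\mathcal N)\big),$$

which is the claim.

For general $B$, define $\hat g(X)=\min\{g(Y):X\cap B\subseteq Y\subseteq X\}$. If $Y,Y'$ are admissible for $X,X'$, then $Y\cup Y'$ and $Y\cap Y'$ are admissible for $X\cup X'$ and $X\cap X'$. So $\hat g$ is non-negative and submodular. It equals $g$ on subsets of $B$, and $\hat g(R_{t,c})\le g(A_{t,c})$. Apply the first case to $\hat g$. ∎

### A.2 Proof of Lemma 2

Let $S_{t,c}$ be the set selected by $\pi_{t,c}$, and put $A_{t,c}=S_{t,c}\cup(B_j\cap R_{t,c})$. Define $w_{t,c}(u)=\Delta^+(u\mid\Phi_{S_{t,c}})$ for $u\in R_{t,c}\setminus S_{t,c}$, and $w_{t,c}(u)=0$ otherwise.

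These weights depend only on $\Phi$. Every vector $\mu_{i-1}$ is a convex combination of indicator vectors of independent sets. Conditioned on $\Phi$ and on the earlier rounds, the expectation of $w_{t,c}(B_i)$ is thus at most $\frac1{2T}\max_{I\in\mathcal I}w_{t,c}(I)$. Summing over $i$, we get

$$f_{\rm avg}(\pi_{t,c})+\mathbb E\,w_{t,c}(V_T)\le\beta(\pi_{t,c},R_{t,c}).\tag{3}$$

Consider the policy that runs $\pi_{t,c}$, then runs $j-1$ rounds of the auxiliary policy as if nothing had been observed, and then selects $B_j\cap R_{t,c}$. It selects $V_{j-1}\cup A_{t,c}$.

Let $\gamma(u)$ be the gain of $u$ in the auxiliary policy's own run. By adaptive submodularity, an element newly selected after $\pi_{t,c}$ has gain at most $w_{t,c}(u)$ if $u\in R_{t,c}$, and at most $\gamma(u)$ otherwise. Every element of $V_{j-1}\setminus R_{t,c}$ is newly selected. Fact 1 and (3) give

$$\mathbb Ef(V_{j-1}\cup A_{t,c},\Phi)\le\beta(\pi_{t,c},R_{t,c})+\mathbb E\,\gamma(V_{j-1}\setminus R_{t,c}).$$

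Over $c\in\{0,1\}$, the last terms add up to $\mathbb Ef(V_{j-1},\Phi)-f_0$. So $g(X)=f(V_{j-1}\cup X,\Phi)$ satisfies

$$\mathbb E\big[g(A_{t,0})+g(A_{t,1})-g(\emptyset)\big]\le\sum_c\beta(\pi_{t,c},R_{t,c}).$$

For every outcome, $g$ is non-negative and submodular. Apply Lemma 1 with $B=B_j$ and take expectations. ∎

### A.3 Proof of Lemma 3

Let $a_j(u)=\Delta^+(u\mid\Phi_{V_j})$ for $u\notin V_j$, and $a_j(u)=0$ otherwise. By adaptive submodularity, $\tau_0\ge a_j(u)\ge a_T(u)$.

Fix $j$. For $u\notin V_{j-1}$, let $U_u$ consist of $V_{j-1}$ and the elements of $B_j$ that precede $u$ in the fixed order. Put $y(u)=f(U_u+u,\Phi)-f(U_u,\Phi)$. Taking $X=\{u\in B_j:y(u)>0\}$ and using pointwise submodularity, we get $M_j\ge\sum_{u\in B_j}y(u)^+$.

Given the first $j-1$ rounds, the coin of $u$ is independent of $(\Phi,U_u)$. Given also $U_u$ and its states, Jensen's inequality shows that the expectation of $y(u)^+$ is at least $\Delta^+(u\mid\Phi_{U_u})$, which is at least $a_j(u)$. Therefore

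$$\sum_u\mathbb E[\mu_{j-1}(u)\,a_j(u)]\le2T\,\mathbb EM_j.\tag{4}$$

On the event $u\in O$, all the values $\mu_j(u)$ are positive almost surely. Conditioning on the first $j$ rounds gives

$$\mathbb E[\mu_{j-1}(u)a_j(u)]\ge\mathbb E\Big[\mathbf 1[u\in O]\,\frac{\mu_{j-1}(u)}{\mu_j(u)}\,a_j(u)\Big]\ge\mathbb E\Big[\mathbf 1[u\in O]\,\frac{\mu_{j-1}(u)}{\mu_j(u)}\,a_T(u)\Big].$$

If $\mu_0(u)\ge1/n$, the AM–GM inequality gives

$$\sum_{j=1}^T\frac{\mu_{j-1}(u)}{\mu_j(u)}\ge T\Big(\frac{\mu_0(u)}{\mu_T(u)}\Big)^{1/T}\ge Tn^{-1/T}\ge\frac T2.$$

Summing (4) over $j$, we see that these elements contribute at most $4\sum_j\mathbb EM_j$ to $\mathbb E\,a_T(O)$. Every other element contributes at most $\tau_0/n$. ∎

### A.4 Proof of Lemma 4

Given $\Phi$, each element lies in $V_T$ with probability at most $1/2$. Fact 3, applied to $X\mapsto f(O\cup X,\Phi)$, gives $\mathbb Ef(V_T\cup O,\Phi)\ge\mathrm{OPT}/2$.

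Now run the optimal policy after the auxiliary one. By Fact 1 and adaptive submodularity,

$$\mathbb Ef(V_T\cup O,\Phi)\le\mathbb Ef(V_T,\Phi)+\mathbb E\,a_T(O).$$

The first term is at most $f_0+\sum_j\mathbb EM_j$. By Lemmas 2 and 3, the whole right side is at most $f_0+\tau_0+10T\beta$. ∎

### A.5 Proof of Theorem 1

Consider the greedy run $\pi$ on a side $R$, with output $S$. Its gains are non-increasing. For $\theta>0$, let $S^\theta$ be the prefix of $S$ selected with gain at least $\theta$.

If $u\in R\setminus S$ has $\Delta(u\mid\Phi_S)\ge\theta$, then $S^\theta+u\notin\mathcal I$. Otherwise the run would have extended $S^\theta$ with gain at least $\theta$. By Fact 2, an independent set contains at most $k|S^\theta|$ such elements. Integrating over $\theta$ and using Fact 1 gives $\beta(\pi,R)\le(k+1)f_{\rm avg}(\pi)$.

Let $\mathrm{ALG}$ be the average value of the $2d$ runs. The $d$ coordinate partitions form a separating family, and $\beta\le2d(k+1)\mathrm{ALG}$. Half of the sides contain a best singleton, so $f_0+\tau_0\le2\,\mathrm{ALG}$. Since $T\le d$, Lemma 4 gives the ratio. The counts of bits and queries are immediate. ∎

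### A.6 Proof of Theorem 2

If $\tau_0=0$, selecting nothing is optimal. Otherwise, use the separating family with sides $\{u:u_t\le c\}$ and $\{u:u_t>c\}$, for $t\in[d]$ and $c\in[q-1]$. Each side is a prefix of one of the $2d$ scans, and each scan serves $q-1$ sides.

Fix a side $R$ and its scan. Let $f_0+\gamma_j$ be the value of the full run with this scan and threshold $\tau_j$. Let $S^j$ be the set that this run selects while scanning $R$. Then $\gamma_j\ge\tau_j\mathbb E|S^j|$. The run with $j=1$ always selects some element, so $\gamma_1\ge\tau_0/q$.

Let $\pi_R$ execute these $d$ truncated runs one after another, each ignoring the others. It selects $S=\bigcup_jS^j\subseteq R$. The gains within each run are positive and can only decrease in the concatenation, so $f_{\rm avg}(\pi_R)\le f_0+\sum_j\gamma_j$.

If $u\in R\setminus S$ has $\Delta(u\mid\Phi_S)\ge\tau_j$, then run $j$ rejected $u$ for infeasibility. By Fact 2, any $I\in\mathcal I$ contains at most $k|S^j|$ such elements. Hence

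$$\sum_{u\in(I\cap R)\setminus S}\Delta^+(u\mid\Phi_S)\le n\tau_d+\sum_{j=1}^dk\,\tau_{j-1}|S^j|\le\tau_0+kq\sum_{j=1}^d\tau_j|S^j|.$$

It follows that

$$\beta(\pi_R,R)\le f_0+\tau_0+(kq+1)\sum_j\gamma_j\le(k+2)q\sum_j(f_0+\gamma_j).$$

Let $\mathrm{ALG}$ be the average value of the $2d^2$ runs. Summing over the sides gives $\beta\le2(k+2)d^2q(q-1)\mathrm{ALG}$. The runs with $j=1$ give $f_0+\tau_0\le qd\,\mathrm{ALG}$. By Lemma 4, $\mathrm{OPT}\le40(k+2)Td^2q^2\,\mathrm{ALG}$. Computing $\tau_0$ and performing one scan take $O(n)$ queries. ∎

## B Missing Proofs from Section 5

### B.1 Proof of Lemma 5

Put each element into $P$ independently with probability $1/K$. For a set $A$, let $\xi(A)=|A\cap P|-|A|/K$.

Let $U$ be a union of prefixes of prescribed lengths, one from each order. Expose these prefixes one after another, skipping elements already exposed. By (P3), the identity of each new element is determined by the membership bits exposed earlier. So $\xi(U)$ is a sum of at most $n$ martingale differences, each of variance at most $1/K$. Thus $\mathbb E|\xi(U)|\le\sqrt{n/K}$.

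A cell has the form $Q=\bigcap_i(A_i'\setminus A_i)$, where $A_i\subseteq A_i'$ are prefixes of $<_i$ of prescribed lengths. Hence

$$\mathbf 1_Q=\prod_{i=1}^m\big(\mathbf 1_{\mathcal N\setminus A_i}-\mathbf 1_{\mathcal N\setminus A_i'}\big).$$

Expanding gives $2^m$ terms $\pm(1-\mathbf 1_U)$, with $U$ as above and with signs that sum to zero. Therefore $\mathbb E|\xi(Q)|\le2^m\sqrt{n/K}$.

If $Q\cap P'=\emptyset$, then $|Q\cap P|\le2m$, and so $|Q|\le K(2m+|\xi(Q)|)$. The expected number of elements in such cells is at most

$$L^mK\big(2m+2^m\sqrt{n/K}\big)\le2^{m+1}L^m\sqrt{nK}\le\frac n{3K}.$$

The last step holds because

$$9\cdot4^{m+1}K^{2m^2+2m+3}\le K^{2m^2+3m+5}\le K^{10m^2}\le n.$$

By Markov's inequality, each of the two conclusions of the lemma fails with probability at most $1/3$. ∎

### B.2 Proof of Lemma 6

Let $\sigma_i(u,v)=1$ if $v<_iu$, and $\sigma_i(u,v)=-1$ otherwise. The sum in the lemma is the maximum, over $y:\mathcal N\to[-1,1]^m$, of

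$$\Lambda(w,y)=\sum_{o\in O,\ s\in P'}w(o,s)\,\langle\sigma(o,s),\ y(o)-y(s)\rangle.$$

This expression is bilinear, and both $w$ and $y$ range over compact convex sets. By the minimax theorem, it suffices to find, for each fixed $y$, admissible weights with $\Lambda(w,y)\le E$.

Call $o\in O$ *covered* if its cell contains an element of $P'$, and fix such an element $s(o)$. Put $z(o)=y(o)+y(s(o))\in[-2,2]^m$. Divide this cube into $K^m$ cubes of side $4/K$, and classify the covered elements by the cube containing $z(o)$.

Within each class, take a maximal matching of pairs that lie in different intervals of every order. Any two unmatched elements of a class share an interval, so the class has at most $2mn/L$ unmatched elements. Including the uncovered ones, at most $(2m+1)n/K$ elements of $O$ are unmatched. Join each of them to an arbitrary element of $P'$ with weight $1$. Each such edge contributes at most $2m$.

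For a matched pair $o,o'$, put weight $1$ on the edges $(o,s(o'))$ and $(o',s(o))$. Their sign vectors are $\sigma(o,o')$ and $-\sigma(o,o')$, so together they contribute

$$\langle\sigma(o,o'),\ z(o)-z(o')\rangle\le4m/K.$$

There are at most $n/2$ pairs. In total, $\Lambda(w,y)\le2m(2m+1)n/K+2mn/K\le E$. ∎

### B.3 Proof of Lemma 7

Regard a pair $(X,Y)$ as a subset of two disjoint copies of $\mathcal N$. A product of indicator variables is supermodular. Each of $|(X\cap O)\setminus Y|$, $F_1$, $1-h_\nu$ and the last term of (2), taken with its sign, is a modular function minus a non-negative combination of such products. So each is submodular.

If $a,a'$ are submodular and $a-a'$ is non-decreasing, then $\min\{a,a'\}$ is submodular (Lovász, 1983). Indeed, the only non-trivial case follows from

$$a(U)+a'(V)\ge a(U\cap V)+a(U\cup V)-a(V)+a'(V)\ge a(U\cap V)+a'(U\cup V).$$

This applies to every summand of $F_2$. The pairs with $Y\subseteq O\cup(X\cap P')$ are closed under union and intersection, so minimizing over $Y$ preserves submodularity. Hence $f$ is submodular.

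For non-negativity, we bound the three terms that can be negative, using $2m+1\le n/K$.

- Every edge inside $Y$ is counted in $e_1(Y)$ at its later endpoint, so $e_{\rm root}(Y)\ge w(Y)$. At most $2m$ nodes have $\varepsilon_\nu\ne0$, and $\varepsilon_\nu(\mathcal N)\le E$ by Lemma 6. So $F_1\ge-16m^3n/K$.
- The nodes counted by $h_\nu$ have disjoint groups, so $h_\nu\le m$. The tree has at most $m(|P|+2m+1)\le4mn/K$ nodes. So $F_2\ge-4m^2n/K$.
- The sets $J_\nu$ along a path are disjoint. So the last sum in (2) is at most $m|H|\le mn/K$.

These losses add up to at most $C$. ∎

### B.4 Proof of Lemma 8

Call $X$ *$\eta$-regular* if the nodes $\nu$ with $S_\nu\subseteq X$ are exactly those on the path from the root to $\eta$. For such a set $X$, the sum in $F_1$ telescopes:

$$F_1(X,Y)=e_\eta(Y)-w(Y)\ge0.\tag{5}$$

Also, $h_\nu(X)=0$ if $\nu$ is a proper descendant of $\eta$, and $h_\nu(X)=1$ for every other node. Hence

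$$F_2(X,Y)=\#\{\text{proper descendants }\nu\text{ of }\eta:\ Y\cap J_\nu\ne\emptyset\}.\tag{6}$$

In particular, if $X$ is regular and disjoint from $O$, then $\Theta(X)=0$, attained at $Y=\emptyset$.

Let $X=S_\eta$, or $X=S_\eta+u$ with $u\notin D_\eta\cap H$. By (P4), either $X$ is $\eta$-regular, or $X=S_\lambda$ for a child $\lambda$ of $\eta$ and $X$ is $\lambda$-regular. In both cases the last sum in (2) vanishes. This gives $f(S_\eta)=C+|S_\eta|$. By (P2), there are four cases for the gain of $u\notin S_\eta$.

1. **$u\notin D_\eta$ and $u\notin O$.** Then $\Theta(S_\eta+u)=0$, so the gain is $1$.

2. **$u\notin D_\eta$ and $u\in O$.** The element $u$ is never selected, so it lies in $J_\nu$ for some proper descendant $\nu$ of $\eta$. If $u\in Y$, then $F_2\ge1$ by (6). If $u\notin Y$, the first term in $\Theta$ is $1$. The choice $Y=\emptyset$ attains $1$, so the gain is $1$.

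3. **$u\in D_\eta\cap O$.** Take $Y=(S_\eta\cup D_\eta)\setminus H$, which is admissible by (P2) and contains $u$. Keys have degree zero, so (P1) gives $e_\eta(Y)=w(Y)$. By (5) and (6), all three terms in $\Theta$ vanish. The gain is $0$.

4. **$u\in D_\eta\cap H$.** The choice $Y=\emptyset$ gives $\Theta(S_\eta+u)\le0$, and the last sum in (2) is at least $1$. The gain is at most $0$.

These values agree with the vector shown at $\eta$.

Finally, $O$ is regular for the root, and every admissible $Y$ is a subset of $O$, with $w(Y)=0$. Since $e_1(o)\le1$ for $o\in O$, equations (5) and (6) and Lemma 6 give

$$f(O)\ge\min_{Y\subseteq O}\big[|O\setminus Y|+e_1(Y)\big]=e_1(O)\ge\frac{|O|-E}2.$$

We have $|O|\ge n-4n/K$ and $K\ge100m^3$, so this is at least $n/4$. ∎

### B.5 Proof of Theorem 3

By Lemma 7, $f$ defines a valid single-state instance. By Lemma 8 and induction on the depth, every run follows its path in the tree. Its utility is therefore at most

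$$C+|P|+2m\le25m^3n/K.$$

The optimum is at least $f(O)\ge n/4$, so the ratio is at least $K/(100m^3)$. ∎

## C Missing Proofs from Section 6

### C.1 Proof of Theorem 4

Discard the states of probability zero, so that pointwise submodularity holds for every realization. Run all $\ell$ runs to completion on a common i.i.d. sequence $z_1,z_2,\dots$, using $z_t$ in round $t$. A run that once fails to claim never claims again. So the final $\psi_i$ has the law of the policy's observation when it draws $i$.

Let $\alpha_j=\mathbb Eg(\psi_j)$, and let $\Gamma_j$ be the sum of the gains of run $j$. Since $z_t$ is independent of the claims of round $t$, we have $\alpha_j=f_0+\mathbb E\Gamma_j$.

Run an optimal deterministic policy on an independent realization $\Phi'$, and let $O$ be its selected set. Partition $O$ into $O_a=O\cap S_a$ for $a\ge2$ and $O_1=O\setminus\bigcup_{a\ge2}S_a$. By subadditivity,

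$$g(\Phi'_O)\le\sum_ag(\Phi'_{O_a}).$$

For each $a$, the set $O_a$ and the sets $S_j$ with $j\ne a$ are pairwise disjoint. So one realization extends $\Phi'_{O_a}$ and all these $\psi_j$. Fact 3 with $\rho=1/(\ell-1)$ gives

$$(\ell-2)\,g(\Phi'_{O_a})\le\sum_{j\ne a}g(\psi_j\cup\Phi'_{O_a}).$$

The event $u\in O$ is independent of $\Phi'(u)$. Conditioning on the sequence $(z_t)$ and using pointwise submodularity, we get

$$\mathbb Eg(\psi_j\cup\Phi'_{O_a})\le\alpha_j+\mathbb E\sum_{u\in O_a}\Delta(u\mid\psi_j).$$

Combining the last three displays yields

$$(\ell-2)\,\mathrm{OPT}\le\sum_{j=1}^\ell\Big[(\ell-1)\alpha_j+\mathbb E\sum_{u\in O\setminus S_j}\Delta^+(u\mid\psi_j)\Big].\tag{7}$$

Fix $j$. An element claimed before the first turn of run $j$ was claimed with gain $\Delta(u\mid\emptyset)$. So these elements contribute at most $\sum_{a\ne j}\Gamma_a$ to the inner sum in (7).

For the other elements, fix $\theta>0$. The gains of run $j$ are non-increasing. Let $S^\theta$ be the prefix of $S_j$ claimed with gain at least $\theta$, and let $s=|S^\theta|$. Suppose that $u\in O\setminus S_j$ has $\Delta(u\mid\psi_j)\ge\theta$. At turn $s+1$ of run $j$, either $S^\theta+u\notin\mathcal I$ or $u$ was already claimed. Fact 2 allows at most $ks$ elements of the first kind. The other runs claim at most $(\ell-1)s$ elements between turns $1$ and $s+1$ of run $j$. Integrating over $\theta$ gives

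$$\sum_{u\in O\setminus S_j}\Delta^+(u\mid\psi_j)\le(k+\ell-1)\Gamma_j+\sum_{a\ne j}\Gamma_a.$$

Substituting into (7), we obtain $(\ell-2)\,\mathrm{OPT}\le(k+3\ell-3)\sum_j\alpha_j$. The policy's value is $\frac1\ell\sum_j\alpha_j$, which proves the ratio. It executes at most $r+1$ rounds, each with $O(\ell n)$ queries. ∎
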